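# Tight Regret Bounds for Online Portfolio Selection with a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online portfolio selection when the investor may hold at most $k$ of $d$ assets. The regret bounds of Ito et al. (2018) leave a gap of $\sqrt k$ under full feedback and of $k^{\Theta(k)}$ under bandit feedback. For long horizons, we close the first gap for all $d>k$, and the second whenever $d\ge Ck^3\ln d$. The bandit regret turns out to be exponentially smaller in $k$ than that of a bandit with one arm per support. For all remaining $d$, we show that it equals $k^{\pm O(1)}(d/k)^{\Theta(k)}\sqrt T$.

## 1 Introduction

In the classical model of online portfolio selection [8], an investor may spread wealth over every asset. In practice each position has to be managed, which limits the number of positions. For investments such as advertising channels or private projects, the return may also be visible only to those who invest.

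Ito et al. [13] modeled both restrictions. In round $t$, a learner picks a set $S_t$ of $k<d$ assets and a portfolio $\mathbf w_t$ in the simplex $\Delta(S_t)$. It suffers the loss $\ell(\mathbf w_t,\mathbf r_t)=-\ln\langle\mathbf w_t,\mathbf r_t\rangle$, where $\mathbf r_t$ is the vector of price relatives. These lie in a known positive interval, which we rescale to $[1,\kappa]$ with $\kappa>1$. The learner then sees all of $\mathbf r_t$ (*full feedback*) or only the coordinates $\mathbf r_t[S_t]$ (*bandit feedback*). The regret against a portfolio $\mathbf w$ with at most $k$ assets is
$$\mathrm{Reg}(\mathbf w)=\sum_{t=1}^T\ell(\mathbf w_t,\mathbf r_t)-\sum_{t=1}^T\ell(\mathbf w,\mathbf r_t).$$

Let $N=\binom dk$. Under full feedback, Ito et al. proved an upper bound $O(\sqrt{T\ln N})$ and, for $d\geq 17k$, a lower bound $\Omega(\sqrt{T\ln(d/k)})$. Under bandit feedback, they proved $O(\sqrt{kNT\ln T})$ and $\Omega(\sqrt{(d/(Ck^3))^kT})$. These bounds nearly match when $k$ is a constant.

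The dependence on $k$ was left open, and the bandit lower bound exhibits no growth at all for $d\le Ck^3$. A similar gap appears in the work of Chen, Han and Wang [7] on nonlinear combinatorial bandits with fixed weights and scalar feedback. They obtain the rate $\sqrt{d^kT}$, but the constant in their lower bound depends on $k$ in an unknown way.

### 1.1 Main Results

Put $\lambda=\frac{\kappa-1}{2}\kappa^{-\kappa/(\kappa-1)}<\frac12$. For example, $\lambda=1/8$ when $\kappa=2$. Throughout, $C$ and the constants hidden in asymptotic notation depend only on $\kappa$. For sufficiently large $T$, we prove the following.

- Under full feedback, the minimax regret is $\Theta\big(\sqrt{(1/k-1/d)\,T\ln N}\big)$ for all $d>k$. For $d\ge2k$, this is $\Theta(\sqrt{T\ln(d/k)})$.
- Under bandit feedback, it is $\Theta(\lambda^k\sqrt{NT/k})$ for $d\ge Ck^3\ln d$. For $d\ge 2k^2$, the same formula holds up to a factor $\sqrt{\ln N}$. Both earlier bounds are therefore off by factors at least exponential in $k$.
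- Under bandit feedback, it is $k^{\pm O(1)}(d/k)^{\Theta(k)}\sqrt T$ for all $d>k$. Hence the coefficient of $\sqrt T$ is polynomial in $d$ exactly when $k=O(1)$ or $d-k=O(\ln d)$.

**Table 1.** Bounds on the minimax regret for large $T$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Full [13] | $O(\sqrt{T\ln N})$ | $\Omega(\sqrt{T\ln(d/k)})$ |
| Full, all $d$ (ours) | $O(\sqrt{(1/k-1/d)T\ln N})$ | matching |
| Bandit [13] | $O(\sqrt{kNT\ln T})$ | $\Omega(\sqrt{(d/(Ck^3))^kT})$ |
| Bandit, $d\ge Ck^3\ln d$ (ours) | $O(\lambda^k\sqrt{NT/k})$ | matching |
| Bandit, all $d$ (ours) | $O((d/k)^{\kappa k/2}\sqrt{T\ln N})$ | $\Omega(k^{-3}(d/k)^{\lambda^2k/2}\sqrt T)$ |

### 1.2 Technical Challenges

We build on the approach of Cao, Li, Liang, Xu and Zhang [6] to online sparse linear regression. Their lower bound plants a signal on a biased background and replaces the learner's weights by the best weights on its support, so that only a search over supports remains. Their algorithms estimate each monomial of the square loss, paying its inverse observation probability only once in the second moment, or else corral one learner per support. Three obstacles arise for portfolios.

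First, the logarithm is not a polynomial. We expand it into interactions among $j=1,\dots,k$ assets. The interaction of order $k$ is visible only on its own support, but it has size $\Theta(\lambda^k/\sqrt k)$. This quantity governs both our upper and our lower bound.

Second, when $d$ is close to $k$, the hardest interactions have order $j<k$, and one support can test many of them at once. We use a background bias to tie up $k-j$ of the learner's positions, which leaves $\binom{d-k+j}{j}$ candidates to be tested one at a time. The skew Bollobás inequality produces the same binomial coefficient in the upper bound.

Third, the usual way to exploit the curvature of the loss is to average portfolios, and an average is not sparse. Under full feedback, we show that it suffices to play a rounded average with small probability.

## 2 Problem Setting

Let $\mathcal S$ be the family of $k$-subsets of $[d]$, and let $\mathbf u_S$ be the uniform portfolio on $S$. The minimax regret is
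$$\inf_{\text{learner}}\ \sup_{\mathbf r_1,\dots,\mathbf r_T}\ \max_{\mathbf w}\ \mathbb E[\mathrm{Reg}(\mathbf w)].$$
We denote it by $\mathcal R^{\rm f}_T$ under full feedback and by $\mathcal R^{\rm b}_T$ under bandit feedback. Write
$$m=d-k,\quad N_j=\binom{m+j}{j},\quad \nu=\frac1k-\frac1d,\quad \delta=\kappa-1,\quad\rho=\frac{\kappa-1}{\kappa+1},\quad \bar r=\frac{\kappa+1}2 .$$
Note that $N_k=N$ and that $N_j\ge2$ for $j\ge1$. Since the weights of a portfolio sum to one, Frullani's integral gives
$$\ell(\mathbf w,\mathbf r)=\int_0^\infty e^{-s}\Big(\prod_i e^{-sw_i(r_i-1)}-1\Big)\frac{ds}s.\tag{1}$$
We define the *interaction strength of order $j\ge1$* by
$$\Lambda_j=\int_0^\infty e^{-s}\Big(\frac{1-e^{-s\delta/j}}2\Big)^j\frac{ds}s,$$
and put $\beta=\Lambda_2/\Lambda_1$. Lemma 1 in the appendix shows that $\Lambda_j=\Theta(\lambda^j/\sqrt j)$ and $\Lambda_j\le\Lambda_1=\frac12\ln\kappa$.

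## 3 Lower Bounds on the Minimax Regret

**Theorem 1.** *Let $d>k\ge1$.*

*(i) If $T\ge N$, then $\mathcal R_T^{\rm b}\ge\frac1{16}\Lambda_k\sqrt{NT}$.*

*(ii) Let $1\le j<k$ and $\alpha=\rho^2/(128k^4\ln\kappa)$. If $T\ge N_j^3/\alpha$, then $\mathcal R_T^{\rm b}\ge\frac1{32}\Lambda_j\sqrt{\alpha N_jT}$.*

Instances that are informative on a single $k$-set appear in [15, 13, 7]. In part (i), our contribution is the sharp value $\Lambda_k$ of the resulting gap. Part (ii) needs a new construction, and it gives exponential growth in $k$ already for $d=1.01k$.

*Proof.* We prove (ii) and obtain (i) as a degenerate case.

**Step 1: Planting an Interaction on a Biased Background**

Fix a set $A$ of $k-j$ *anchors* and let $F=[d]\setminus A$, so that $|F|=m+j$. Let $\omega=1/(4k^2)$ and $\epsilon=\frac14\sqrt{N_j/(\alpha T)}\le\frac14$. For $\mathbf v\in\mathbb R_{\ge0}^A$ with $\|\mathbf v\|_1\le1$, define a distribution on $\{\pm1\}^A$ by
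$$Q_{\mathbf v}(\boldsymbol\sigma)=2^{-|A|}(1+\rho\langle\mathbf v,\boldsymbol\sigma\rangle).$$
Under $Q_{\mathbf v}$, the mean of $\sigma_a$ is $\rho v_a$.

For each of the $N_j$ sets $H\subset F$ of size $j$, let $\chi_H(\mathbf r)=(-1)^{|\{i\in H:r_i=\kappa\}|}$. The distribution $D_H$ draws $\mathbf r$ as follows.

- With probability $1-\alpha$ (an *anchor round*), draw $\boldsymbol\sigma\sim Q_{\omega\mathbf 1}$. Set $r_a=\bar r(1+\rho\sigma_a)\in\{1,\kappa\}$ on $A$, and $r_i=\bar r$ on $F$.
- With probability $\alpha$ (a *free round*), set $r_a=1$ on $A$. Draw $\mathbf r[F]\in\{1,\kappa\}^F$ with probability $2^{-|F|}(1-\epsilon\chi_H(\mathbf r))$.

Let $D_0$ be the same distribution with $\epsilon=0$. The rounds are independent. Write $L_H$ and $L_0$ for the expected loss under $D_H$ and $D_0$.

**Step 2: Separating the Weights from the Support**

As in [6], we charge the learner only the virtual loss $L_H(S)=\min_{\mathbf w\in\Delta(S)}L_H(\mathbf w)$. We define $L_0(S)$ in the same way.

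Let $\mathbf w$ have anchor weights $\mathbf v$. In an anchor round, $\langle\mathbf w,\mathbf r\rangle=\bar r\,2^{|A|}Q_{\mathbf v}(\boldsymbol\sigma)$. Its expected loss in such a round is therefore a constant plus $\mathrm{KL}(Q_{\omega\mathbf 1}\|Q_{\mathbf v})$. By Pinsker's inequality, this divergence is at least $\rho^2(v_a-\omega)^2/2$ for every anchor $a$.

We have $\rho^2\omega^2/2=4\alpha\ln\kappa$. Also $\alpha\le\frac12$, because $\rho^2\le\ln\kappa$, and all losses lie in $[-\ln\kappa,0]$. Thus, for $L\in\{L_0,L_H\}$ and every portfolio $\mathbf w^\circ$ with anchor weights $\omega\mathbf 1$,
$$\max_{a\in A}|v_a-\omega|\ge\omega\quad\Longrightarrow\quad L(\mathbf w)\ge L(\mathbf w^\circ)+\alpha\ln\kappa.\tag{2}$$

Call $S\in\mathcal S$ *regular* if $S=A\cup K$ for some $K\subset F$. The value $L^*=L_0(A\cup K)$ does not depend on $K$. By convexity and symmetry, it is attained by a portfolio $\mathbf w_K$ that spreads some mass $\theta$ evenly over $K$. By (2), each anchor weight of $\mathbf w_K$ is below $2\omega$. Hence $\theta\ge1-\frac1{2k}$ and $\theta^j\ge\frac12$.

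There are three kinds of support.

- If $S=A\cup K$ with $K\ne H$, then $\mathbf r[S]$ has the same law under $D_H$ and $D_0$. So $L_H(S)=L^*$.
- If $S$ is irregular, some anchor has weight zero. Applying (2) with $\mathbf w^\circ\in\Delta(A\cup K)$, $K\ne H$, shows that $L_H(S)$ and $L_0(S)$ are both at least $L^*+\alpha\ln\kappa$.
- If $S=A\cup H$, we correlate (1) with $\chi_H$ in a free round and use $1-e^{-\theta x}\ge\theta(1-e^{-x})$. This gives
$$L_H(S)\le L_H(\mathbf w_H)=L^*-\alpha\epsilon\int_0^\infty e^{-s}\Big(\frac{1-e^{-s\delta\theta/j}}2\Big)^j\frac{ds}s\le L^*-\alpha\epsilon\theta^j\Lambda_j .$$

Let $n_H$ count the rounds with $S_t=A\cup H$. Under $D_H$, the expected regret against the best portfolio on $A\cup H$ is at least
$$\alpha\epsilon\theta^j\Lambda_j\,(T-\mathbb E_H[n_H]).\tag{3}$$

**Step 3: Bounding $\mathbb E_H[n_H]$**

Let $n_{\rm irr}$ count the rounds with irregular $S_t$. If $\mathbb E_0[n_{\rm irr}]\ge T/N_j$, the regret under $D_0$ is at least $\alpha T\ln\kappa/N_j$. Since $T\ge N_j^3/\alpha$, this is at least $\Lambda_j\sqrt{\alpha N_jT}$, and we are done.

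Otherwise we use the averaging argument of [4]. Let $\mathbb P_0$ and $\mathbb P_H$ be the laws of the learner's choices and observations. A round with $S_t=A\cup K$, $K\neq H$, adds nothing to their divergence. Any other round adds at most $\mathrm{KL}(D_0\|D_H)\le-\frac\alpha2\ln(1-\epsilon^2)\le\alpha\epsilon^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_H)\le\alpha\epsilon^2\,\mathbb E_0[n_H+n_{\rm irr}].$$
Since $\sum_Hn_H\le T$, the average of the right side over $H$ is at most $2\alpha\epsilon^2T/N_j$. By the inequalities of Pinsker and Jensen,
$$\frac1{N_j}\sum_H\mathbb E_H[n_H]\le\frac T{N_j}+T\sqrt{\frac{\alpha\epsilon^2T}{N_j}}\le\frac{3T}4 .$$
Thus (3) is at least $\frac1{16}\theta^j\Lambda_j\sqrt{\alpha N_jT}$ for some $H$, which proves (ii).

For (i), take $j=k$, $A=\emptyset$ and $\alpha=1$. Then $\theta=1$ and every support is regular, so (2) is not needed. The argument only requires $\epsilon\le\frac14$, that is, $T\ge N$. ∎

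**Theorem 2.** *For all $d>k\ge1$ and $T\ge\ln d$, we have $\mathcal R^{\rm f}_T\ge\Omega(\sqrt{\nu T\ln N})-\delta^2d/(8k)$.*

For $d\ge17k$ this rate is due to [13]. We extend it to all $d$.

*Proof.* Let $r_{t,i}=\bar r+\frac\delta2\xi_{t,i}$, with independent uniform signs $\xi_{t,i}$. For $\mathbf z\in[-1,1]^k$, let $\Phi(\mathbf z)$ be the expected loss of $\mathbf u_S$ when the signs on $S$ are independent with means $\mathbf z$. By convexity and symmetry, every learner has expected loss at least $\Phi(\mathbf 0)$ per round.

The function $\Phi$ is symmetric and multilinear. Its first partial derivatives at $\mathbf 0$ equal $-\zeta$ for some $\zeta\ge\delta/(2\kappa k)$. Its second partial derivatives are at most $\delta^2/(4k^2)$ in absolute value. Hence
$$\Phi(\mathbf z)\le\Phi(\mathbf 0)-\zeta\sum_iz_i+\frac{\delta^2}{8k}\|\mathbf z\|_2^2 .$$

Let $\mu_i=\frac1T\sum_t\xi_{t,i}$, and let $\hat S$ index the $k$ largest $\mu_i$. Given $\boldsymbol\mu$, the signs of any one round are independent with means $\boldsymbol\mu$. So $\mathbf u_{\hat S}$ has conditional expected total loss $T\Phi(\boldsymbol\mu[\hat S])$. As $\mathbb E\|\boldsymbol\mu\|_2^2=d/T$,
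$$\mathcal R_T^{\rm f}\ge\zeta\,\mathbb E\sum_{i\in\hat S}T\mu_i-\frac{\delta^2d}{8k}.$$

Let $n=\min\{k,m\}$. By sign symmetry, the $k$ largest and the $m$ largest $\mu_i$ have the same expected sum. The expected maximum of $M\ge2$ independent simple random walks of length $T\ge\ln M$ is $\Omega(\sqrt{T\ln M})$, a standard estimate (see [14]). Applying it to $n$ disjoint blocks of size $\lfloor d/n\rfloor$ shows that the first term is $\Omega\big(\frac nk\sqrt{T\ln(ed/n)}\big)$. Finally, $\ln N\le n\ln(ed/n)$ and $\nu=m/(kd)\le n/k^2$. ∎

## 4 A Better Algorithm for Bandit Feedback

For every $S\in\mathcal S$ we keep a copy $\mathrm{UP}_S$ of Cover's universal portfolio on $\Delta(S)$, with current output $\mathbf w_{t,S}$. A master draws $S_t$ from a distribution $p_t$ on $\mathcal S$. It needs an estimate of $c_t(S)=\ell(\mathbf w_{t,S},\mathbf r_t)$ for every $S$, and it should use whatever the overlap $S\cap S_t$ reveals.

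For $\mathbf w\in\Delta(S)$ and $s>0$, put
$$h_i=\tfrac12(1-e^{-s\delta w_i}),\qquad\varphi_i=e^{-sw_i(r_i-1)}-(1-h_i)\in[-h_i,h_i].$$
Expanding the product in (1) gives $\ell(\mathbf w,\mathbf r)=\sum_{J\subseteq S}f_J$. Here $f_\emptyset=\int_0^\infty e^{-s}\big(\prod_{i\in S}(1-h_i)-1\big)\frac{ds}s$, and for $J\ne\emptyset$,
$$f_J=\int_0^\infty e^{-s}\prod_{i\in J}\varphi_i\prod_{i\in S\setminus J}(1-h_i)\frac{ds}s .$$
Define $a_J$ by the same integral with $h_i$ in place of $\varphi_i$. Then $|f_J|\le a_J$. Moreover, $a_J$ does not depend on $\mathbf r$, and $f_J$ depends on $\mathbf r$ only through $\mathbf r[J]$.

Let $P_t(J)=\sum_{S'\supseteq J}p_t(S')$. With $f_J$ and $a_J$ evaluated at $(\mathbf w_{t,S},\mathbf r_t)$, define
$$Z_{t,0}(S)=2\ln\kappa+f_\emptyset-\sum_{\emptyset\ne J\subseteq S}a_J,\qquad Z_{t,j}(S)=\sum_{J\subseteq S,\,|J|=j}(f_J+a_J)\frac{\mathbb I_{J\subseteq S_t}}{P_t(J)}\tag{4}$$
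for $1\le j\le k$. These quantities are observable, and $\sum_{j=0}^kZ_{t,j}(S)$ has conditional mean $c_t(S)+2\ln\kappa$. Their second moments are controlled by
$$V_0=\ln^2\kappa,\qquad V_j=\min\Big\{\binom kj\binom dj\Lambda_j^2,\ \frac{\rho^{2j}N_j}{j^2(1-\rho)^2}\Big\},\qquad G=2\sum_{j=0}^{k-1}\sqrt{V_j}.$$

The master runs online mirror descent on $\mathcal P=\{p\in\Delta(\mathcal S):p(S)\ge\frac1{NT}\text{ for all }S\}$. It uses a sum of regularizers, as in [5]:
$$\psi(p)=\frac1{\eta_1}\sum_Sp(S)\ln p(S)-\frac2{\eta_2}\sum_S\sqrt{p(S)}-\frac1{\eta_3}\sum_S\ln p(S).$$
The first term handles the orders below $k$. The second, from [3], handles order $k$. The third pays for a bonus that compensates rarely sampled copies, a corralling device from [1, 11]. Let $\mathcal B_\psi$ be the Bregman divergence of $\psi$, and set
$$B=k\ln(T+1),\qquad\eta_1=\frac1G\sqrt{\frac{2\ln N}T},\qquad\eta_2=\frac1{\Lambda_k\sqrt{2T}},\qquad\eta_3=\frac1{8B}.$$

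**Algorithm 1 (bandit feedback).** Let $p_1$ be uniform and $\tau_{0,S}=\infty$. For $t=1,\dots,T$:

1. For each $S$, let $\tau_{t,S}$ be the largest power of $\frac12$ not exceeding $\min_{t'\le t}p_{t'}(S)$. If $\tau_{t,S}\ne\tau_{t-1,S}$, restart $\mathrm{UP}_S$.
2. Set $b_t(S)=2B(1/\tau_{t,S}-1/\tau_{t-1,S})$ for each $S$.
3. Draw $S_t\sim p_t$, play $\mathbf w_{t,S_t}$, and observe $\mathbf r_t[S_t]$.
4. With probability $\tau_{t,S_t}/p_t(S_t)$, feed $\mathbf r_t[S_t]$ to $\mathrm{UP}_{S_t}$.
5. Set $g_t=\sum_{j=0}^kZ_{t,j}-b_t$ and $p_{t+1}=\arg\min_{p\in\mathcal P}\{\langle g_t,p\rangle+\mathcal B_\psi(p,p_t)\}$.

**Theorem 3.** *For all $d>k\ge1$, all $T\ge2$ and every $k$-sparse portfolio $\mathbf w$, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}(\mathbf w)]\le6\Lambda_k\sqrt{NT}+G\sqrt{2T\ln N}+O\big(kN\ln^2(NT)\big).$$

Combining this with Theorem 1 gives our main result.

**Corollary 1.** *The following hold for all sufficiently large $T$, depending on $d$, $k$ and $\kappa$.*

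*(a) If $d-k\ge\beta^{-2}k^3\ln d$, then*
$$\tfrac1{16}\Lambda_k\sqrt{NT}\le\mathcal R_T^{\rm b}\le12\Lambda_k\sqrt{NT}.$$

*(b) For all $d>k$, the ratio $\mathcal R^{\rm b}_T/(\Lambda_k\sqrt{NT})$ lies between $\frac1{16}$ and $O\big(e^{k^2/(\beta^2m)}\sqrt{\ln N}\big)$.*

*(c) Let $\Psi(y)=\big(\sum_{j=0}^ky^{2j}N_j\big)^{1/2}$. For all $d>k$,*
$$\Omega\big(k^{-3}\Psi(\lambda)\sqrt T\big)\le\mathcal R_T^{\rm b}\le O\big(\Psi(\rho)\sqrt{T\ln N}\big).$$
*Moreover, $\Psi(\lambda)\ge(d/k)^{\lambda^2k/2}$ and $\Psi(\rho)\le(d/k)^{\kappa k/2}$.*

The constants $\frac1{16}$ and $12$ in (a) are universal, so the dependence on $\kappa$ is tight as well. Part (a) applies once $T/\ln^4(NT)\ge Ck^2N/\Lambda_k^2$. In this range, Algorithm 1 improves the upper bound of [13] by a factor of order $k\lambda^{-k}\sqrt{\ln T}$.

## 5 A Better Algorithm for Full Feedback

Following [13], we run exponential weights over one learner per support. The regret of exponential weights is driven by the variance of the losses under $p_t$. The averaged portfolio beats a sampled one by an amount proportional to that variance. Playing the average occasionally therefore cancels the variance term, in the spirit of [16].

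To make the average feasible, we use a variant of pivotal sampling [10]. While more than k weights are nonzero, the procedure $\mathrm{Round}$ takes the two smallest nonzero weights $x$ and $y$. It replaces them by $(x+y,0)$ with probability $x/(x+y)$, and by $(0,x+y)$ otherwise.

**Algorithm 2 (full feedback).** Let $\eta=\min\big\{\frac1{2\kappa^2},\frac1{\kappa\delta}\sqrt{\frac{\ln N}{\nu T}}\big\}$. For $t=1,\dots,T$:

1. Set $p_t(S)\propto\exp(-\eta\sum_{t'<t}c_{t'}(S))$ and $\bar{\mathbf w}_t=\sum_Sp_t(S)\mathbf w_{t,S}$.
2. With probability $2\kappa^2\eta$, play $\mathrm{Round}(\bar{\mathbf w}_t)$. Otherwise draw $S\sim p_t$ and play $\mathbf w_{t,S}$.
3. Feed $\mathbf r_t[S]$ to $\mathrm{UP}_S$ for every $S$.

**Theorem 4.** *For all $d>k\ge1$, all $T\ge1$ and every $k$-sparse portfolio $\mathbf w$, Algorithm 2 satisfies*
$$\mathbb E[\mathrm{Reg}(\mathbf w)]\le2\kappa\delta\sqrt{\nu T\ln N}+2\kappa^2\ln N+k\ln(T+1).$$

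Together with Theorem 2, this gives $\mathcal R_T^{\rm f}=\Theta(\sqrt{\nu T\ln N})$ once $T$ exceeds a polynomial in $d$. The gain over [13] is of order $\sqrt k$ for $d\ge2k$, and of order $k$ for $d=k+1$.

## 6 Discussion

For long horizons, the full-feedback regret is now known up to a constant for all $d>k$. The bandit regret is known up to a constant for $d\ge Ck^3\ln d$, and up to $\sqrt{\ln N}$ for $d\ge2k^2$. For smaller $d$ our bounds do not match. In particular, when $d/k>1$ is fixed, we prove exponential growth in $k$ but do not identify its base. We also leave short horizons open, and we do not address running time, since both algorithms enumerate all supports.

## Appendix

## A. Preliminaries and Technical Lemmas

### A 1. Two Known Results

**Fact 1** [8, 9]. On any sequence of $n$ price vectors for $k$ assets, the universal portfolio with uniform prior has regret at most $(k-1)\ln(n+1)$ against every fixed portfolio.

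**Fact 2** (skew Bollobás inequality [12]). Let $X_1,\dots,X_n$ be $j$-sets and $Y_1,\dots,Y_n$ be $m$-sets. If $X_i\cap Y_i=\emptyset$ for all $i$, and $X_i\cap Y_l\ne\emptyset$ for all $l<i$, then $n\le\binom{m+j}j$.

### A 2. Sizes of the Interactions

**Lemma 1.** *We have $\Lambda_1=\frac12\ln\kappa$, $\ \beta\Lambda_j\le\Lambda_{j+1}\le\frac12\Lambda_j$, and $\Lambda_j=\Theta(\lambda^j/\sqrt j)$.*

*Proof.* The value of $\Lambda_1$ is Frullani's integral. Substituting $s=ju/\delta$ gives
$$\Lambda_j=\int_0^\infty q(u)^j\frac{du}u,\qquad q(u)=\tfrac12e^{-u/\delta}(1-e^{-u})<\tfrac12 .$$
This proves $\Lambda_{j+1}\le\frac12\Lambda_j$. By Cauchy–Schwarz, $\Lambda_j^2\le\Lambda_{j-1}\Lambda_{j+1}$ for $j\ge2$. So the ratios $\Lambda_{j+1}/\Lambda_j$ are nondecreasing, and each is at least $\beta$.

The function $\ln q$ has negative second derivative and is maximized at $u=\ln\kappa$, where $q=\lambda$. Since $q(u)/u$ is integrable, Laplace's method gives the last claim. ∎

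**Lemma 2.** *For $\mathbf w\in\Delta(S)$, we have $f_\emptyset\in[-\ln\kappa,0]$ and $a_J\le\Lambda_{|J|}$. Moreover,*
$$\sum_{J\ne\emptyset}a_J\le\ln\kappa,\qquad\sum_{|J|=j}a_J\le\frac{\rho^j}{j(1-\rho)}.$$

*Proof.* If $\mathbf r[S]$ is uniform on $\{1,\kappa\}^S$, the $\varphi_i$ are independent and centered. Thus $f_\emptyset$ is the mean loss, which lies in $[-\ln\kappa,0]$.

For $|J|=j$, the AM–GM inequality and the concavity and monotonicity of $1-e^{-x}$ give $\prod_{i\in J}h_i\le\big(\frac12(1-e^{-s\delta/j})\big)^j$. Hence $a_J\le\Lambda_j$.

Let $Y_i$, $i\in S$, be independent Poisson variables with means $s\delta w_i/2$. Then $h_i=\mathbb P[Y_i\text{ is odd}]$, and $Y=\sum_iY_i$ is Poisson with mean $s\delta/2$. If at least $j$ of the $Y_i$ are odd, then $Y\ge j$. Therefore
$$\sum_{|J|\ge j}a_J\le\sum_{n\ge j}\int_0^\infty e^{-s}\,\mathbb P[Y=n]\frac{ds}s=\sum_{n\ge j}\frac{\rho^n}n\le\frac{\rho^j}{j(1-\rho)}.$$
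For $j=1$, the series equals $\ln\frac{\kappa+1}2\le\ln\kappa$. ∎

### A 3. Second Moments

Write $\mathbb E_t$ for expectation given the rounds before $t$.

**Lemma 3.** *For $0\le j\le k$, we have $Z_{t,j}\ge0$ and $\mathbb E_t\sum_Sp_t(S)Z_{t,j}(S)^2\le4V_j$.*

*Proof.* We drop the index $t$. By Lemma 2, $Z_0(S)\in[0,2\ln\kappa]$, which settles $j=0$.

Let $j\ge1$. Write $a_{S,J}$ for $a_J$ evaluated at $\mathbf w_{t,S}$, and put $M_S=\sum_Ja_{S,J}$. All sums over $J$ range over the $j$-subsets of $S$. Since $0\le f_J+a_J\le2a_J$, we have $Z_j\ge0$, and Cauchy–Schwarz gives
$$\mathbb E\sum_Sp(S)Z_j(S)^2\le4\sum_Sp(S)M_S\sum_J\frac{a_{S,J}}{P(J)}.\tag{5}$$
We have $a_{S,J}\le\Lambda_j$, $M_S\le\binom kj\Lambda_j$ and $\sum_Sp(S)\sum_J1/P(J)=\binom dj$. This yields the first bound in the definition of $V_j$.

For the second bound, draw $S\sim p$, and then draw $J\subseteq S$ with probability $a_{S,J}/M_S$ (arbitrarily if $M_S=0$). The right side of (5) equals $4\mathbb E[M_S^2/P(J)]$. By Lemma 2, it suffices to show that $\mathbb E[1/P(J)]\le N_j$. We do so by a version of the acyclic subgraph bound of [2].

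Take independent copies $(S^{(n)},J^{(n)})_{n\ge1}$ of $(S,J)$. Call $n$ *new* if $J^{(n)}\not\subseteq S^{(l)}$ for all $l<n$. The expected number of new indices is
$$\sum_{n\ge1}\mathbb E\big[(1-P(J))^{n-1}\big]=\mathbb E[1/P(J)].$$
The pairs $(J^{(n)},[d]\setminus S^{(n)})$ with $n$ new satisfy the hypotheses of Fact 2. Hence there are at most $N_j$ new indices. ∎

### A 4. Stability of Mirror Descent

**Lemma 4.** *Let $p,q$ be positive vectors indexed by $\mathcal S$. Let $x,y,b$ be nonnegative vectors with $\eta_3p(S)b(S)\le\frac12$ for all $S$. Then*
$$\langle x+y-b,p-q\rangle-\mathcal B_\psi(q,p)\le\sum_S\Big(\frac{\eta_1}2p(S)x(S)^2+\eta_2p(S)^{3/2}y(S)^2+\frac12p(S)b(S)\Big).$$

*Proof.* The divergence splits over the coordinates and over the three parts of $\psi$, so we may treat all vectors as scalars. For the entropy, maximizing over $q$ gives
$$x(p-q)-\frac{q\ln(q/p)-q+p}{\eta_1}\le\frac p{\eta_1}\big(e^{-\eta_1x}-1+\eta_1x\big)\le\frac{\eta_1}2px^2 .$$
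For the square root, the inequality $p-q\le2\sqrt p(\sqrt p-\sqrt q)$ gives
$$y(p-q)-\frac{(\sqrt p-\sqrt q)^2}{\eta_2\sqrt p}\le\eta_2p^{3/2}y^2 .$$
For the logarithm, put $z=\eta_3pb\le\frac12$. Maximizing over $q$ gives
$$b(q-p)-\frac{q/p-1-\ln(q/p)}{\eta_3}\le\frac{-z-\ln(1-z)}{\eta_3}\le\frac{z^2}{\eta_3}\le\frac{pb}2 .$$
Adding the three inequalities proves the claim. ∎

## B. Proof of Theorem 3

Let $\mathbf w\in\Delta(S^*)$ with $S^*\in\mathcal S$. Then $\mathrm{Reg}(\mathbf w)=R_1+R_2$, where
$$R_1=\sum_t\big(c_t(S_t)-c_t(S^*)+b_t(S^*)\big),\qquad R_2=\sum_t\big(c_t(S^*)-\ell(\mathbf w,\mathbf r_t)-b_t(S^*)\big).$$

### B 1. Bounding $R_1$

If $b_t(S)\ne0$, then $\tau_{t,S}>p_t(S)/2$, so $p_t(S)b_t(S)\le4B$. Thus the condition of Lemma 4 holds. Every threshold $\tau_{t,S}$ with $t\ge1$ lies in $(\frac1{2NT},\frac12]$, so each $S$ receives at most $\log_2(2NT)$ nonzero bonuses. Consequently,
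$$\sum_t\langle b_t,p_t\rangle\le4BN\log_2(2NT),\qquad\sum_tb_t(S^*)=\frac{2B}{\tau_{T,S^*}}\le4BNT.\tag{6}$$

Let $u=(1-\frac1T)e_{S^*}+\frac1Tp_1\in\mathcal P$, where $e_{S^*}$ is the point mass at $S^*$. The estimator (4) is unbiased up to a common shift, and the losses lie in an interval of length $\ln\kappa$. With (6), this gives
$$\mathbb E[R_1]\le\mathbb E\sum_t\langle g_t,p_t-u\rangle+\mathbb E\sum_t\langle b_t,p_t\rangle+4BN+\ln\kappa .$$

The optimality condition for $p_{t+1}$ and the three-point identity for Bregman divergences yield
$$\sum_t\langle g_t,p_t-u\rangle\le\mathcal B_\psi(u,p_1)+\sum_t\big(\langle g_t,p_t-p_{t+1}\rangle-\mathcal B_\psi(p_{t+1},p_t)\big).$$
Since $p_1$ is uniform,
$$\mathcal B_\psi(u,p_1)=\psi(u)-\psi(p_1)\le\frac{\ln N}{\eta_1}+\frac{2\sqrt N}{\eta_2}+8BN\ln T .$$

Apply Lemma 4 with $x=\sum_{j<k}Z_{t,j}$, $y=Z_{t,k}$ and $b=b_t$. By Lemma 3 and Minkowski's inequality, $\mathbb E_t\sum_Sp_t(S)x(S)^2\le G^2$. Also $y(S)\le2\Lambda_k\mathbb I_{S_t=S}/p_t(S)$, so
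$$\mathbb E_t\sum_Sp_t(S)^{3/2}y(S)^2\le4\Lambda_k^2\sum_S\sqrt{p_t(S)}\le4\Lambda_k^2\sqrt N .$$
Collecting terms and using (6),
$$\mathbb E[R_1]\le\Big(\frac{\ln N}{\eta_1}+\frac{\eta_1G^2T}2\Big)+\Big(\frac{2\sqrt N}{\eta_2}+4\eta_2\Lambda_k^2\sqrt N\,T\Big)+O\big(kN\ln^2(NT)\big).$$
The two brackets equal $G\sqrt{2T\ln N}$ and $4\sqrt2\,\Lambda_k\sqrt{NT}$, respectively.

### B 2. Bounding $R_2$

Let $I_t$ indicate that $\mathrm{UP}_{S^*}$ is fed in round $t$. Then $\mathbb E_t[I_t]=\tau_{t,S^*}$, and hence
$$\mathbb E\sum_t\big(c_t(S^*)-\ell(\mathbf w,\mathbf r_t)\big)=\mathbb E\sum_t\frac{I_t}{\tau_{t,S^*}}\big(c_t(S^*)-\ell(\mathbf w,\mathbf r_t)\big).$$
Between two restarts, the threshold is a constant $\tau$. By Fact 1, the rounds of such a period contribute at most $B/\tau$ to the sum on the right. The thresholds of different periods are distinct powers of $\frac12$, so the whole sum is at most $2B/\tau_{T,S^*}=\sum_tb_t(S^*)$. Thus $\mathbb E[R_2]\le0$, and the theorem follows. ∎

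## C. Proof of Corollary 1

The last term in Theorem 3 is $o(\sqrt T)$, so it suffices to bound the other two.

**Parts (a) and (b).** The lower bounds are Theorem 1(i). Let $x=k^2/(\beta^2m)$. By Lemma 1, $\Lambda_{k-i}\le\beta^{-i}\Lambda_k$ for $i<k$. Since $\beta\le\frac12$, also $\ln\kappa=2\Lambda_1\le\beta^{-k}\Lambda_k$. Furthermore, $\binom d{k-i}\le N(k/m)^i$. So for $1\le i\le k$,
$$V_{k-i}\le\binom ki\binom d{k-i}\beta^{-2i}\Lambda_k^2\le N\Lambda_k^2\frac{x^i}{i!}.$$
Cauchy–Schwarz with weights $2^{-i}$ gives
$$G\le2\Lambda_k\sqrt{N(e^{2x}-1)},$$
which proves (b).

Under the hypothesis of (a), we have $d>4\ln d$. Hence $\ln d>2$ and $x\le1/(k\ln d)\le\frac12$. It follows that $(e^{2x}-1)\ln N\le4xk\ln d\le4$, so $G\sqrt{2T\ln N}\le4\sqrt2\,\Lambda_k\sqrt{NT}$. Since $6+4\sqrt2<12$, part (a) follows.

**Part (c).** We have $\max_{1\le j\le k}\lambda^{2j}N_j\ge\lambda^2\Psi(\lambda)^2/(k+1)$. Apply Theorem 1 at the maximizing $j$. As $\sqrt\alpha=\Omega(k^{-2})$ and $\Lambda_j=\Omega(\lambda^j/\sqrt k)$, we obtain the lower bound.

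For the upper bound, note that $\Lambda_k$ equals $a_S$ at $\mathbf w=\mathbf u_S$. Lemma 2 therefore gives $\Lambda_k\sqrt N=O(\Psi(\rho))$. The second bound in $V_j$ and Cauchy–Schwarz give $G=O(\Psi(\rho))$, because $\sum_jj^{-2}<\infty$.

It remains to estimate $\Psi$. Since $N_j\ge m^j/j!\ge\binom kj(m/k)^j$, Bernoulli's inequality yields
$$\Psi(\lambda)^2\ge(1+\lambda^2m/k)^k\ge(d/k)^{\lambda^2k}.$$
Next put $y=k/d$. The negative binomial series gives
$$\Psi(\rho)^2\le y^{-k}\sum_{j\ge0}(\rho^2y)^jN_j=y^{-k}(1-\rho^2y)^{-(m+1)}\le y^{-k}\exp\Big(\frac{\rho^2(m+1)y}{1-\rho^2}\Big).$$
Finally, $(m+1)y\le2km/d\le2k\ln(d/k)$ and $\frac{1+\rho^2}{1-\rho^2}=\frac{\kappa^2+1}{2\kappa}\le\kappa$. Hence $\Psi(\rho)^2\le(d/k)^{\kappa k}$.

Since $\ln N\le d\le k(d/k)^k$, these bounds give the form $k^{\pm O(1)}(d/k)^{\Theta(k)}\sqrt T$ stated in the introduction. ∎
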